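\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Streak}{\textsc{Streak-Sampling}\xspace}
\newcommand{\Sieve}{\textsc{Record-Sieve}\xspace}
\newcommand{\Estimate}{\textsc{Certified-Estimate}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Submodular Maximization with Sublogarithmic Adaptivity\\
and Query Complexity Independent of the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel algorithm for submodular maximization has two costs: the number of
function evaluations it makes, and the number of sequential rounds in which it
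makes them. For a monotone function on $n$ elements with cardinality constraint
$k$, the best published algorithm with linear query complexity and logarithmic
adaptivity achieves a $(1-1/e-\eps)$-approximation with $O(n/\eps^2)$ queries
in $O(\log(n/\eps)/\eps^2)$ rounds.

We show that neither accuracy nor parallelism has to be paid for in queries.
Our algorithm achieves a $(1-1/e-\eps)$-approximation in expectation with
$O(n)$ expected queries, where the hidden constant is independent of $\eps$ and
$k$. It runs in $O(\log(n)/(\sqrt{\eps}\log\log(n))+\eps^{-1.01})$ adaptive
rounds. For every fixed $\eps$, both costs match known lower bounds up to
constant factors. When $k$ is at least a constant times $\log^3(n)/\eps^2$, we
obtain the same approximation with high probability and at the same cost.
\end{abstract}

\section{Introduction}

Many selection problems in machine learning, such as choosing features or
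summarizing a data set, ask for $k$ out of $n$ items that maximize a monotone
submodular function. The greedy algorithm attains the best possible ratio
$1-1/e$, but it evaluates the function about $nk$ times over $k$ dependent
steps. When evaluations are expensive, both numbers matter. The \emph{query
complexity} measures the total work. The \emph{adaptivity}, introduced by
Balkanski and Singer~\cite{BS18}, counts the batches of evaluations that must
wait for one another.

Fahrbach, Mirrokni, and Zadimoghaddam~\cite{FMZ19} showed that the two costs can
be small together. They achieve an expected $(1-1/e-\eps)$-approximation in
$O(\log(n/\eps)/\eps^2)$ rounds with $O(n\log^2(1/\eps)/\eps^3)$ expected
queries. Chen, Dey, and Kuhnle~\cite{CDK21} later reduced the number of queries
to $O(n/\eps^2)$. Sequential algorithms are still much cheaper, since
$O(\log(1/\eps))$ queries per element always suffice~\cite{MBK15}, and about
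four suffice when $k$ is large~\cite{ABH26}. Moreover, both parallel algorithms
exceed the adaptivity lower bound of~\cite{BS18} by a factor of $\log\log(n)$.
We remove both overheads with a single algorithm.

\subsection{Results and Techniques}

Our main result (Theorem~\ref{thm:main}) is an algorithm that, for every $k$ and
every $0<\eps\le 1/2$, achieves an expected $(1-1/e-\eps)$-approximation with
$O(n)$ expected queries in $O(\rho(n,\eps))$ adaptive rounds, where
\begin{equation}\label{eq:rho}
  \rho(n,\eps)=\min\left\{
  \frac{\log(n)}{\sqrt{\eps}\,\log\log(n)}+\frac{1}{\eps^{1.01}},\;\;
  \frac{\log(n)}{\sqrt{\eps}}+\frac{\log(1/\eps)}{\eps}\right\}.
\end{equation}
All hidden constants in this paper are absolute. In particular, the expected
number of queries per element stays bounded as $\eps\to0$. For
$k\ge C\log^3(n)/\eps^2$, Theorem~\ref{thm:whp} gives the same bounds with an
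approximation guarantee that holds with probability $1-1/n$.

\begin{center}
\begin{tabular}{lll}
\hline
Reference & Adaptivity & Expected queries\\
\hline
\cite{MBK15} & $k$ & $O(n\log(1/\eps))$\\
\cite{FMZ19} & $O(\log(n/\eps)/\eps^2)$ & $O(n\log^2(1/\eps)/\eps^3)$\\
\cite{CDK21} & $O(\log(n/\eps)/\eps^2)$ & $O(n/\eps^2)$\\
This paper & $O(\log(n)/(\sqrt\eps\log\log(n))+\eps^{-1.01})$ & $O(n)$\\
\hline
\end{tabular}
\end{center}

In the worst case over $k$, a constant-factor approximation requires $\Omega(n)$
queries~\cite{LFKK22} and $\Omega(\log(n)/\log\log(n))$ rounds~\cite{BS18}. Our
query complexity is therefore optimal for all $\eps$, and our adaptivity is
optimal for every fixed $\eps$. We make no optimality claim for the dependence
of~\eqref{eq:rho} on $\eps$. For small $k$ our approximation guarantee is in
expectation, as in~\cite{FMZ19}, whereas that of~\cite{CDK21} holds with high
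probability.

Our first ingredient is the \Streak algorithm in Section~\ref{sec:streak}.
Threshold algorithms typically scan the whole ground set at each of about
$1/\eps$ thresholds. \Streak never scans it. Instead, it posts a slowly decaying
price, draws a small sample in each iteration, and accepts the sampled elements
that beat the price. A valuable element may be overlooked for a long time, but
in expectation its surplus over the price makes up for the wait. To keep the
samples small, every element starts with a low sampling probability, which grows
only while the element keeps beating the price. Long streaks earn permanent
credit, so each element makes the long climb to the maximum probability only
once. If this climb takes a fraction $\theta$ of the run, then the price falls
by only $O(\theta)$ over a stretch of that length. The resulting loss is
$O(\theta^2)$, which explains the factor $1/\sqrt\eps$.

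The sampling probabilities depend on the entire history of each element, and we
cannot afford to compute them. Our second ingredient, in
Section~\ref{sec:lazy}, is a way to sample from them \emph{exactly} with $O(n)$
expected queries in total. In the same section we give a constant-factor
estimate of $\OPT$ with linearly many queries and sublogarithmic adaptivity,
which sets the initial price. Section~\ref{sec:whp} proves the high-probability
guarantee.

\subsection{Related Work}

The ratio $1-1/e-\eps$ was first achieved with logarithmic adaptivity
in~\cite{BRS19a,EN19,CQ19,FMZ19}, and more practical algorithms followed
in~\cite{BBS20,CDK21}. The results of~\cite{FMZ19,CDK21} are the closest to
ours. Li, Liu, and Vondr\'ak~\cite{LLV20} showed that $r\le n^{\Omega(1)}$
rounds can force a loss of $\Omega(\min\{1/r,\log^2(n)/r^3\})$ in the ratio.
Unlike the number of queries, the number of rounds must thus grow polynomially
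in $1/\eps$.

Among sequential algorithms, the closest is the submodular secretary algorithm
of Abdi et al.~\cite{ABH26}, which has ratio $1-1/e-O(\log(k+1)/\sqrt k)$ and
makes $4n+1$ queries. It uses a price that is exponential in the number of
accepted elements and decays with time. Its analysis splits each gain into price
and surplus, and it checks the past eligibility of an element with a few random
tests. Our price rule and surplus accounting are of the same kind. The new
difficulty here is that many overlapping elements must be examined at once.

We use several other known ideas. Evaluating all prefixes of a random sequence
in parallel is the adaptive sequencing technique of~\cite{BRS19b}, and keeping
only the elements that pass a threshold appears in~\cite{BBS20}. Raising the
weights of elements that beat a random sample goes back to Clarkson's algorithm
for linear programming~\cite{Cla95}. Estimating $\OPT$ in a preprocessing step
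follows~\cite{FMZ19,CDK21}. Our estimator combines Clarkson's reweighting with
sample-and-prune filtering~\cite{KMVV13}, an argument in the style of the
sampling lemma of~\cite{GW01}, and Kuhnle's rule~\cite{Kuh21} of accepting gains
that exceed a $1/k$ fraction of the current value.

\section{Preliminaries}\label{sec:prelim}

Let $f:2^N\to\mathbb{R}_{\ge0}$ be monotone and submodular, where $|N|=n$, and
let $1\le k\le n$. We write $\Delta(T,S)=f(S\cup T)-f(S)$, and we write
$\Delta(x,S)$ when $T=\{x\}$. Thus $\Delta(x,S)$ is nonnegative and
nonincreasing in $S$. Let $O$ be an optimal set of size at most $k$ and let
$\OPT=f(O)$. We assume $f(\emptyset)=0$, since a ratio achieved for
$f-f(\emptyset)$ is also achieved for $f$. By adding null elements we may assume
$n\ge16$. We fix an arbitrary order on $N$, write $a^+=\max\{a,0\}$, and write
$w(A)=\sum_{x\in A}w(x)$ for weights $w$. Logarithms are natural unless a base
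is shown.

Algorithms access $f$ through an evaluation oracle. A \emph{round} is a batch of
queries that depend only on the random choices of the algorithm and on the
answers from earlier rounds. Our bounds on rounds hold on every run.

Given a base set $B$ and a sequence $x_1,\dots,x_m$, possibly with repetitions,
the \emph{record} of $x_i$ is $\Delta(x_i,B\cup\{x_1,\dots,x_{i-1}\})$. All
records can be computed in one round, and they sum to $f(U)-f(B)$, where
$U=B\cup\{x_1,\dots,x_m\}$. If we keep a subsequence whose elements form the set
$F$, then submodularity gives
\begin{equation}\label{eq:records}
  \Delta(F,B)\ge\sum\text{kept records},
  \qquad\text{and hence}\qquad
  f(U)\le f(B\cup F)+\sum\text{other records}.
\end{equation}

\section{\Streak Algorithm}\label{sec:streak}

Throughout this section we assume that $\OPT>0$ and that we know a number
$\Gamma$ with $\OPT\le\Gamma\le73\,\OPT$. The algorithm has two integer
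parameters, a growth factor $R\ge2$ and a time scale $r$. Let $L$ be the least
positive integer with $R^L\ge n/k$, and set
\[
  c=\lceil\log_R(r)\rceil+2,\qquad q=36/r.
\]
We call $(R,r)$ \emph{admissible} if $r\ge36(L+c)$. The algorithm runs for at
most $9r$ iterations. In iteration $t$, when the solution has $i$ elements, the
\emph{price} is
\[
  \tau(t,i)=\frac{\Gamma}{k}\exp\Big(1+\frac{i}{3k}-\frac tr\Big).
\]
All prices are at most $\bar\tau=4\Gamma/k$.

Iteration $t$ draws a sample $T_t$ and uses it to extend the solution from
$S_{t-1}$ to $S_t$. It then stores the set $U_t=S_{t-1}\cup T_t$ and the closing
price $\tau_t=\tau(t,|S_t|)$. These determine all later sampling probabilities
as follows.

\begin{definition}\label{def:level}
The elements that \emph{pass} iteration $t$ are
$P_t=\{x\in N:\Delta(x,U_t)>\tau_t\}$. The \emph{streak} $\sigma_t(x)$ is the
largest $j\in\{0,\dots,t-1\}$ such that $x$ lies in each of
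$P_{t-j},\dots,P_{t-1}$. Iteration $t$ is \emph{qualified} for $x$ if
$\sigma_t(x)\ge2c$. The \emph{credit}, \emph{level}, and \emph{sampling
probability} of $x$ are
\begin{align*}
  v_t(x)&=\min\big\{\,|\{s<t: s\text{ is qualified for }x\}|,\ (L-2c)^+\big\},\\
  \ell_t(x)&=\begin{cases}
    \sigma_t(x)&\text{if }\sigma_t(x)<c,\\
    \min\{\sigma_t(x),2c\}+v_t(x)&\text{otherwise},\end{cases}\\
  \pi_t(x)&=q\cdot\min\big\{1,\ (k/n)R^{\ell_t(x)}\big\}.
\end{align*}
\end{definition}

An element needs a streak of length $2c$ to earn credit and a streak of length
$c$ to use it. The gap between these two lengths keeps the samples small. The
second requirement ensures that credit rarely has to be looked up. For now we
treat Line~\ref{line:sample} below as a primitive, and we implement it in
Section~\ref{sec:lazy}.

\begin{algorithm}[H]
\caption{\Streak}
\textbf{Input:} oracle for $f$, constraint $k$, estimate $\Gamma$, admissible parameters $(R,r)$
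\begin{algorithmic}[1]
\State Initialize $S\gets\emptyset$, $S_0\gets\emptyset$
\For{$t=1$ to $9r$}
  \State Sample $T_t$ by including each $x\in N$ independently with probability $\pi_t(x)$\label{line:sample}
  \State Compute $g_t(x)=\Delta(x,S_{t-1}\cup\{x'\in T_t:x'<x\})$ for all $x\in T_t$ in parallel
  \For{$x\in T_t$ in increasing order} \Comment{No queries}
    \If{$g_t(x)>\tau(t,|S|)$} update $S\gets S\cup\{x\}$ \EndIf
    \If{$|S|=k$} \textbf{return} $S$ \EndIf
  \EndFor
  \State Store $S_t\gets S$, $U_t\gets S_{t-1}\cup T_t$, $\tau_t\gets\tau(t,|S|)$\label{line:store}
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:streak}
For admissible $(R,r)$, \Streak outputs a set $S$ with $|S|\le k$ and
\[
  \E[f(S)]\ge\Big(1-\frac1e-O\Big(\frac{cR}{r}+\frac{L^2}{r^2}\Big)\Big)\OPT.
\]
\end{theorem}

\subsection{Analysis of \Streak Algorithm}

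Let $t^*$ be the number of iterations that reach Line~\ref{line:store}. We set
$P_t=\emptyset$ for $t>t^*$, and we set $\pi_t=0$ and $T_t=\emptyset$ for
iterations that never start. The formula for $g_t(x)$ makes sense for every
$x\in N$, sampled or not. Define the \emph{surplus}
$u_t(x)=(g_t(x)-\tau(t,|S|))^+$, where $S$ is the solution at the moment when the
scan in iteration $t$ reaches the position of $x$. If the algorithm has returned
by then, let $u_t(x)=0$. Also let $y_t(x)=(\Delta(x,U_t)-\tau_t)^+$ for
$t\le t^*$, and let $y_t(x)=0$ otherwise. The analysis involves four totals:
\[
  X=\sum_t\sum_{x\in T_t}u_t(x),\qquad
  Y=\sum_t\sum_{x\in N}\pi_t(x)y_t(x),\qquad
  W=\sum_t\pi_t(P_t),\qquad
  M=\sum_t|T_t|.
\]
We first compare their expectations. The three lemmas after this one hold on
every run.

\begin{lemma}\label{lem:coins}
Expose the indicators $\one[x\in T_t]$ in lexicographic order of $(t,x)$. Then
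$\pi_t(x)$ and $u_t(x)$ are determined by the indicators before $(t,x)$, and
$u_t(x)\ge y_t(x)$. Consequently, $\E[X]\ge\E[Y]$ and $\E[W]\le k$.
\end{lemma}

\begin{proof}
The first claim follows from the definitions. For $t\le t^*$, submodularity
gives $g_t(x)\ge\Delta(x,U_t)$, and the price only rises within an iteration.
Hence $u_t(x)\ge y_t(x)$, and
$\E[X]=\E[\sum_{t,x}\pi_t(x)u_t(x)]\ge\E[Y]$. An element $x$ is accepted in
iteration $t$ exactly when $x\in T_t$ and $u_t(x)>0$. At most $k$ elements are
accepted, so $k\ge\E[\sum_{t,x}\pi_t(x)\one[u_t(x)>0]]\ge\E[W]$.
\end{proof}

Next we show that the samples are small, even though credit never expires.

\begin{lemma}\label{lem:size}
We have $\sum_t\pi_t(N)\le324k+10RW$. In particular, $\E[M]=O(Rk)$.
\end{lemma}

\begin{proof}
Consider the pairs $(t,x)$ for which iteration $t$ starts. Call such a pair
\emph{idle} if $\sigma_t(x)=0$, a \emph{jump} if $\sigma_t(x)=c$ and $v_t(x)>0$,
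and a \emph{step} otherwise. Idle pairs have level zero, so they contribute at
most $9r\cdot qk=324k$.

For a step, we have $x\in P_{t-1}$ and $\sigma_t(x)=\sigma_{t-1}(x)+1$. We claim
that $\ell_t(x)\le\ell_{t-1}(x)+1$. If $\sigma_t(x)\le c$, both levels equal the
corresponding streaks. If $c<\sigma_t(x)\le2c$, the credit is unchanged. If
$\sigma_t(x)>2c$, only the credit term can change, and it grows by at most one.
Thus $\pi_t(x)\le R\pi_{t-1}(x)$, and steps contribute at most $RW$.

If $(t,x)$ is a jump, then $L>2c$, so all levels are at most $L$. Let $s<t$ be
the last earlier iteration that is qualified for $x$. The pair $(s,x)$ is a
step, and
\[
  \ell_t(x)=c+v_t(x)\le c+v_s(x)+1=\ell_s(x)-c+1.
\]
Since $(k/n)R^{L-1}\le1$, we have $\pi_s(x)\ge q(k/n)R^{\ell_s(x)-1}$. Therefore
$\pi_t(x)\le R^{2-c}\pi_s(x)\le\pi_s(x)/r$. Each step is charged in this way by
at most $9r$ jumps, so jumps contribute at most $9RW$. The last claim follows
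from Lemma~\ref{lem:coins} and the identity $\E[M]=\E[\sum_t\pi_t(N)]$.
\end{proof}

The greedy analysis needs each accepted element to gain $(\OPT-f(S))/k$. For
each iteration $t$ that starts, we measure how far the opening price falls short
of this target by the \emph{deficit}
\[
  D_t=\big(\OPT-f(S_{t-1})-k\tau(t,|S_{t-1}|)\big)^+,
  \qquad\text{and we let}\qquad D=\frac1r\sum_tD_t.
\]
Many elements may be accepted in a single iteration. However, each acceptance
raises the price, and this lets us charge their losses to the earlier iterations
in which the price fell.

\begin{lemma}\label{lem:price}
The output satisfies $e\,(\OPT-f(S))\le\OPT+9D-X/2$.
\end{lemma}

\begin{proof}
At any moment, let $G=\OPT-f(S)\ge0$, let $\tau$ be the current price, and define
\[
  \Psi=\int_\tau^\infty(G-kz)^+\,\frac{dz}{z},\qquad \Phi=e^{|S|/k}G.
\]
Initially $\tau=\tau(0,0)\ge\OPT/k$, so $\Psi=0$ and $\Phi=\OPT$. The start of
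iteration $t$ multiplies the price by $e^{-1/r}$, which increases $\Psi$ by at
most $D_t/r$.

Now consider an acceptance with surplus $u$, made when the gap is $G$, the price
is $\tau$, and $|S|=i$. Let $a=(G/k-\tau e^{1/(3k)})^+$. The price is multiplied
by $e^{1/(3k)}$ and the gap does not increase, so $\Psi$ decreases by at least
$a/3$. Since $\Psi\ge0$, the values $a$ of all acceptances sum to at most $3D$.

The accepted element gains at least its record $\tau+u$. For $0<z\le1$ we have
$1-e^{-z}\le z-z^2/2+z^3/6\le z(1-z/3)\le ze^{-z/3}$. Taking $z=1/k$ shows that
$(1-e^{-1/k})G-\tau\le a$. Hence the change in $\Phi$ is at most
\[
  e^{(i+1)/k}\big((1-e^{-1/k})G-\tau-u\big)\le e^{(i+1)/k}(a-u)\le ea-u.
\]
If the output has size $k$, summing over all acceptances gives
$eG\le\OPT+3eD-X$ for the final gap $G$, which implies the claim.

Otherwise all $9r$ iterations are completed. In the last $r$ of them we have
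$k\tau\le73e^{4/3-8}\OPT\le\OPT/6$, so the final gap satisfies $D\ge G-\OPT/6$.
Moreover, $X\le f(S)\le\OPT$. It follows that
$\OPT+9D-X/2\ge\OPT/2+3D\ge3G\ge eG$.
\end{proof}

It remains to show that the surplus pays for the deficit. A deficit means that
some optimal elements beat the price. Those that are sampled with probability
$q$ contribute to $Y$, and the next lemma shows that the others matter very
little.

\begin{lemma}\label{lem:deficit}
We have
\[
  9D\le\frac Y4+O\Big(\frac cr\Big(1+\frac Mk\Big)+\frac{L^2}{r^2}\Big)\OPT.
\]
\end{lemma}

\begin{proof}
Let $\beta=\bar\tau/r$, which bounds the drop in price at the start of any
iteration. For $o\in O$, let $m_o(A)=\Delta(o,A\cup\{o'\in O:o'<o\})$, so that
$\sum_{o}m_o(A)=\Delta(O,A)$. For $1\le t\le t^*$, define
\[
  \mu_t(o)=m_o(S_t)-\tau_t,\qquad d_t(o)=m_o(S_t)-m_o(U_t)\ge0.
\]
The term $d_t(o)$ is the distortion caused by the rejected part of the sample.
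Since $m_o$ is nonincreasing and $m_o(U_t)\le\Delta(o,U_t)$, we have
\begin{equation}\label{eq:mu}
  \mu_t(o)\le\mu_s(o)+(t-s)\beta\quad\text{for }s\le t,
  \qquad\text{and}\qquad \mu_t(o)\le y_t(o)+d_t(o).
\end{equation}
In an iteration $t\le t^*$, every rejected element has record at most
$\bar\tau$. Monotonicity and~\eqref{eq:records} give
\begin{equation}\label{eq:junk}
  \sum_{o\in O}d_t(o)=\Delta(O,S_t)-\Delta(O,U_t)\le f(U_t)-f(S_t)\le\bar\tau|T_t|.
\end{equation}
In the first $r$ iterations the price is at least $\Gamma/k$, so $D_t=0$. For the
later iterations, we use $\OPT-f(S_t)-k\tau_t\le\sum_o\mu_t(o)$ to bound
$D_{t+1}$. This gives
\begin{equation}\label{eq:D}
  rD\le9rk\beta+\sum_{o\in O}\sum_{t=r}^{t^*}\mu_t(o)^+.
\end{equation}

Fix $o\in O$ and omit it from the notation. For $2c<t\le t^*$, let
$Q_t=2c\beta+\sum_{s=t-2c}^{t-1}d_s$. The sum $Q$ of these numbers satisfies
$Q\le18rc\beta+2c\sum_{s\le t^*}d_s$. We divide the iterations into three
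classes.

\emph{Unqualified iterations.} If $2c<t\le t^*$ and $t$ is not qualified for
$o$, then $o\notin P_s$ for some $s\in[t-2c,t-1]$. For this $s$ we have $y_s=0$,
so~\eqref{eq:mu} gives $\mu_t\le Q_t$. These iterations contribute at most $Q$ to
the inner sum in~\eqref{eq:D}.

\emph{The first $L$ qualified iterations.} Let $t\in[r,t^*]$ be one of these. By
admissibility, the $2L$ iterations preceding $t$ all have index greater than
$2c$. At least $L$ of them are unqualified, and each such iteration $s$ gives
$\mu_t\le\mu_s+2L\beta\le Q_s+2L\beta$. Averaging over these $s$ yields
$\mu_t\le Q/L+2L\beta$. This class therefore contributes at most $Q+2L^2\beta$.

\emph{The remaining qualified iterations.} Here the credit is $(L-2c)^+$, so the
level is at least $L$ and $\pi_t=q$. By~\eqref{eq:mu}, we have
$\mu_t^+\le\pi_ty_t/q+d_t$.

Adding the three classes, we obtain
\[
  \sum_{t=r}^{t^*}\mu_t^+\le\frac1q\sum_t\pi_ty_t+(4c+1)\sum_{t\le t^*}d_t+(36rc+2L^2)\beta.
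\]
Now sum over $o\in O$ and apply~\eqref{eq:junk} and~\eqref{eq:D} to get
\[
  rD\le Y/q+(4c+1)\bar\tau M+(36rc+9r+2L^2)k\bar\tau/r.
\]
The lemma follows after multiplying by $9/r$, because $qr=36$ and
$k\bar\tau=O(\OPT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:streak}]
The output is feasible by construction. By Lemmas~\ref{lem:price}
and~\ref{lem:deficit}, every run satisfies
\begin{equation}\label{eq:path}
  e\,(\OPT-f(S))\le\OPT+\frac{Y-2X}{4}
  +O\Big(\frac cr\Big(1+\frac Mk\Big)+\frac{L^2}{r^2}\Big)\OPT.
\end{equation}
Take expectations. Lemma~\ref{lem:coins} gives $\E[Y-2X]\le0$, and
Lemma~\ref{lem:size} gives $\E[M]=O(Rk)$.
\end{proof}

\section{Achieving Linear Query Complexity via Lazy Evaluation}\label{sec:lazy}

Two tasks remain. In Section~\ref{sec:tickets} we draw the samples without
computing the sets $P_t$, which would cost $\Theta(nr)$ queries. In
Section~\ref{sec:estimate} we compute $\Gamma$ and prove the main theorem.

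\subsection{Drawing the Samples with Tickets}\label{sec:tickets}

Before the first iteration, draw independent uniform numbers
$\xi_{t,x}\in[0,1]$ for all $t\le9r$ and $x\in N$. We will put $x$ in $T_t$
exactly when $\xi_{t,x}\le\pi_t(x)$. Call $(t,x)$ a \emph{ticket} if
$\xi_{t,x}\le q$. Its \emph{demand} is the least integer $j\ge0$ with
$\xi_{t,x}\le q(k/n)R^j$, so $j\le L$. Then $x\in T_t$ if and only if $(t,x)$ is
a ticket and $\ell_t(x)$ is at least its demand.

A \emph{check} decides whether $x\in P_s$. It takes two queries and can be made
at any time after iteration $s$. We process a ticket $(t,x)$ with demand $j$ as
follows, where $j'=\min\{j,c\}$.
\begin{enumerate}
\item If $t\le j'$, discard the ticket. Otherwise, check $x$ against
$P_{t-j'},\dots,P_{t-1}$ in this order, making each check as soon as the
corresponding iteration ends. Discard the ticket at its first failed check.
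\item If the ticket survives and $j\le c$, put $x$ in $T_t$.
\item If the ticket survives and $j>c$, check $x$ against all of
$P_1,\dots,P_{t-1}$ in one round. Compute $\ell_t(x)$, and put $x$ in $T_t$ if
$\ell_t(x)\ge j$.
\end{enumerate}

\begin{lemma}\label{lem:lazy}
This procedure implements \Streak exactly. It uses at most $27r$ adaptive rounds
and $O(n)$ queries in expectation.
\end{lemma}

\begin{proof}
For $j\le c$, the condition $\ell_t(x)\ge j$ is equivalent to
$\sigma_t(x)\ge j$. For $j>c$, it implies $\sigma_t(x)\ge c$. Hence the procedure
computes $T_t$ correctly. Iteration $t$ takes three rounds: one for all pending
checks against $P_{t-1}$, one for Step~3, and one for the records $g_t$.

The expected number of tickets is $9rnq=324n$. This pays for the first check of
every ticket and for all records. To bound the other checks, fix
$1\le i\le\min\{c,L\}$. Let $N_i$ be the number of pairs $(s,x)$ with $x\in P_s$
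and $\sigma_s(x)\ge i-1$. Each such pair has $\pi_s(x)\ge q(k/n)R^{i-1}$ and is
counted in $W$. Lemma~\ref{lem:coins} therefore gives $\E[N_i]\le nR^{1-i}/q$.

A ticket $(t,x)$ with demand $j$ passes $i$ checks in Step~1 only if $i\le j'$
and the pair $(t-j'+i-1,x)$ is counted in $N_i$. For fixed $j$, this event
depends only on the iterations before $t$, so it is independent of $\xi_{t,x}$.
Let $q_j$ be the probability that a given pair is a ticket with demand $j$. Then
the expected number of tickets that pass $i$ checks is at most
\[
  \sum_jq_j\,\E[N_i]=q\,\E[N_i]\le nR^{1-i}.
\]
Summing over $i$ shows that Step~1 makes at most $2n$ further checks in
expectation. A ticket reaches Step~3 only if $c<L$ and it passes $c$ checks.
Hence the expected number of checks in Step~3 is at most
$9r\cdot nR^{1-c}\le9n$.
\end{proof}

\subsection{Estimating the Optimum in Sublogarithmically Many Rounds}\label{sec:estimate}

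The preprocessing routines of~\cite{FMZ19,CDK21} take logarithmically many
rounds, which is too many for our purposes. We begin instead with a filter that
shrinks its candidate set by a large factor $h$ in each iteration.

\begin{algorithm}[H]
\caption{\Sieve}
\textbf{Input:} oracle for $f$, constraint $k$, integers $h\ge2$ and $I\ge1$
\begin{algorithmic}[1]
\State Initialize $A\gets N$, $U\gets\emptyset$
\For{$I$ iterations, stopping early if $A=\emptyset$}
  \State Draw a sequence of $kh$ independent uniform elements of $A$
  \State Compute their records over the base $U$, and add all of the draws to $U$
  \State Set $V\gets$ the sum of the $k$ largest records from all iterations so far
  \State Filter $A\gets\{x\in A:\Delta(x,U)>V/k\}$
\EndFor
\State \textbf{return} $(U,A,V)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sieve}
\Sieve uses $O(I)$ rounds and $O(n+khI)$ expected queries. Its output has the
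following properties:
\begin{enumerate}
\item $|U|\le khI$, $V\le\OPT$, and $f(U)\le hIV$.
\item $\Delta(x,U)\le V/k$ for all $x\notin A$.
\item $\E[|A|]\le n/h^I$.
\end{enumerate}
\end{lemma}

With suitable parameters, this determines $\OPT$ up to a polylogarithmic factor.
We refine the estimate with \emph{probes}, which maintain a set $B$ and the value
$Z=V+f(B)$. A probe with distribution $p$ draws $k$ independent elements from
$p$ and computes their records over the base $B$. Let $U'$ be the union of $B$
and the draws. The \emph{survivors} of the probe are the elements of
$P=\{x:\Delta(x,U')>Z/k\}$. The probe then adds to $B$ all draws whose records
exceed $Z/k$, and only afterwards updates $Z$. Membership in $P$ is evaluated
only when it is needed. In the algorithm below, probes are skipped if $A$ is
empty.

\begin{algorithm}[H]
\caption{\Estimate}
\textbf{Input:} oracle for $f$, constraint $k$
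\begin{algorithmic}[1]
\State Set $\Lambda\gets\log_2(4n/k)$, $h\gets8\lceil\Lambda^{1/3}\rceil$, $I\gets1+\lceil\Lambda/\log_2(h)\rceil$
\State Set $K\gets\lceil\log_2(4hI+8)\rceil$, $J\gets2(I+h^2K)$
\State Set $(U,A,V)\gets\Sieve(f,k,h,I)$, and \textbf{fail} if $|A|>k$\label{line:fail1}
\State Update $V\gets\max\{V,f(A)\}$, and \textbf{return} $0$ if $V=0$\label{line:V}
\State Initialize $B\gets\emptyset$, $Z\gets V$, $A\gets N$
\For{$4$ iterations}\label{line:four}
  \State Perform $hK$ probes with the uniform distribution on $A$
  \State Choose one of these probes uniformly, and keep only its survivors in $A$
\EndFor
\State \textbf{fail} if $|A|>n/h^3$\label{line:fail2}
\State Initialize $w(x)\gets1$ for all $x\in A$
\For{$J$ iterations}
  \State Perform a probe with distribution $w/w(A)$
  \State Multiply the weights of its survivors in $A$ by $h$
\EndFor
\State Set $H\gets\{x\in A:w(x)>h^{J/2}\}$, and \textbf{fail} if $|H|>k$\label{line:fail3}
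\State \textbf{return} $\Gamma=18Z+f(H)$
\end{algorithmic}
\end{algorithm}

This algorithm may fail, but it never returns a wrong estimate, so it can safely
be repeated. We prove Lemma~\ref{lem:sieve} and the following lemma in
Appendix~\ref{app:estimate}.

\begin{lemma}\label{lem:estimate}
There is an algorithm that uses $O(\log(n)/\log\log(n))$ rounds and $O(n)$
expected queries, and either reports failure or returns $\Gamma$ with
$\OPT\le\Gamma\le73\,\OPT$. It reports failure with probability at most $1/n^2$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an algorithm that, for any monotone, nonnegative submodular function
$f$, any $k$, and any $0<\eps\le1/2$, outputs a set $S$ with $|S|\le k$ and
$\E[f(S)]\ge(1-1/e-\eps)\OPT$. It uses $O(\rho(n,\eps))$ adaptive rounds, with
$\rho$ as in~\eqref{eq:rho}, and $O(n)$ queries in expectation. The hidden
constants do not depend on $\eps$ or $k$.
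\end{theorem}

\begin{proof}
Run the algorithm of Lemma~\ref{lem:estimate} until it succeeds, but at most
$\lceil\log_2(2/\eps)\rceil$ times. This takes $O(n)$ expected queries. Since
$\log(2/\eps)=O(1/\sqrt\eps)$, it takes $O(\rho(n,\eps))$ rounds. All runs fail
with probability at most $\eps/2$. In that case, or if $\Gamma=0$, output the
empty set. Otherwise, run \Streak with the following parameters, where $C$ is a
large constant and we use the choice with the smaller $r$.
\begin{enumerate}
\item Let $r=\lceil C(\log(n)/(\sqrt\eps\log\log(n))+\eps^{-1.01})\rceil$ and
$R=\lceil r^{1/101}\rceil$. Then $c\le103$ and $cR/r=O(r^{-100/101})$. Since
$r\ge\sqrt{\log(n)}$, we have $L=O(\log(n)/\log\log(n))$.
\item Let $r=\lceil C(\log(n)/\sqrt\eps+\log(1/\eps)/\eps)\rceil$ and $R=2$.
Then $cR/r=O(\log(r)/r)$ and $L=O(\log(n))$.
\end{enumerate}
The constants hidden in these estimates do not depend on $C$. In both cases, a
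sufficiently large absolute constant $C$ therefore makes the parameters
admissible and makes the error term in Theorem~\ref{thm:streak} at most
$\eps/2$. The expected ratio is at least $1-1/e-\eps$, and Lemma~\ref{lem:lazy}
bounds the rounds and queries.
\end{proof}

\section{Using the \Streak Algorithm for a High-Probability Guarantee}\label{sec:whp}

Inequality~\eqref{eq:path} holds on every run, so a high-probability guarantee
only requires concentration of the totals in it. The obstacle is that one very
valuable element can dominate the surplus $X$. When $k$ is large, we remove this
obstacle by spending an $\eps$-fraction of the budget on a call to \Sieve. We use
the following standard martingale form of the Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $\zeta_1,\dots,\zeta_m\in[0,1]$ be adapted to a filtration, and let $p_i$ be
the expectation of $\zeta_i$ given the past. For any $\lambda>0$, each of the
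inequalities $\sum_i\zeta_i\le2\sum_ip_i+\lambda$ and
$\sum_ip_i\le2\sum_i\zeta_i+2\lambda$ fails with probability at most
$e^{-\lambda}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence both
$\exp(\sum_i(\zeta_i-2p_i))$ and $\exp(\sum_i(p_i/2-\zeta_i))$ have expectation
at most one. Now apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:whp}
There are an absolute constant $C$ and an algorithm with the following guarantee.
For any monotone, nonnegative submodular function $f$, any $0<\eps\le1/2$, and
any $k\ge C\log^3(n)/\eps^2$, it outputs a set $S$ with $|S|\le k$ such that
$f(S)\ge(1-1/e-\eps)\OPT$ with probability at least $1-1/n$. It uses
$O(\rho(n,\eps))$ adaptive rounds and $O(n)$ queries in expectation.
\end{theorem}

\begin{proof}
We may assume $\OPT>0$. After rescaling $\eps$, it suffices to obtain the ratio
$1-1/e-O(\eps)$. Set $\lambda=2\log(n)$, $k_0=\lceil\lambda/\eps\rceil$,
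$h=\lceil\sqrt{\log(n)}\rceil$, and $I=\lceil3\log_h(n)\rceil$. For large $C$ we
have $k_0(hI+1)\le\eps k$. Run $\Sieve(f,k_0,h,I)$, which takes
$O(\log(n)/\log\log(n))$ rounds and $O(n)$ expected queries. By
Lemma~\ref{lem:sieve}, we have $A=\emptyset$ with probability at least
$1-1/n^2$. If $A$ is nonempty, output the empty set. Otherwise, $|U|\le\eps k$
and
\[
  \Delta(x,U)\le\OPT/k_0\le b\quad\text{for all }x\in N,
  \qquad\text{where } b=\eps\,\OPT/\lambda.
\]

Consider the function $f'(T)=\Delta(T,U)$ with constraint $k'=k-|U|$, and note
that $k'\ge\lambda$. Its optimum $\OPT'$ is at most $\OPT$. Keeping the $k'$
largest records of $O$ over the base $U$ shows that
$\OPT'\ge(1-\eps)(\OPT-f(U))$. Run the algorithm of Theorem~\ref{thm:main} on
$(f',k')$ to obtain $S'$, and output $U\cup S'$. The estimation step fails with
probability at most $1/n^2$. Condition on its success, and assume $\OPT'>0$,
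since otherwise the bound on $f'(S')$ below is trivial.

We apply Lemma~\ref{lem:chernoff} three times, with the filtration of
Lemma~\ref{lem:coins}.
\begin{enumerate}
\item The variables $\one[x\in T_t]\one[u_t(x)>0]$ sum to at most $k'$, and
their conditional expectations sum to at least $W$. Hence
$W\le2k'+2\lambda\le4k'$.
\item The variables $\one[x\in T_t]$ give $M\le2\sum_t\pi_t(N)+\lambda$. By the
first item and Lemma~\ref{lem:size}, this is $O(Rk')$.
\item The variables $\one[x\in T_t]u_t(x)/b$ lie in $[0,1]$, and they give
$Y\le2X+2\lambda b=2X+2\eps\,\OPT$.
\end{enumerate}
All three bounds hold with probability at least $1-3/n^2$. Substituting them
into~\eqref{eq:path} for the instance $(f',k')$ gives
$f'(S')\ge(1-1/e)\OPT'-O(\eps)\OPT$. Therefore
\[
  f(U\cup S')=f(U)+f'(S')\ge(1-1/e-O(\eps))\OPT.
\]
The total failure probability is at most $5/n^2\le1/n$.
\end{proof}

\appendix

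\section{Missing Analysis from Section~\ref{sec:lazy}}\label{app:estimate}

\subsection{Analysis of \Sieve Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
All draws together form one sequence of length at most $khI$ over the empty
base. By~\eqref{eq:records}, the elements with the $k$ largest records have
value at least $V$, so $V\le\OPT$. The sum $f(U)$ of all records is at most
$hIV$. This proves Property~1. Property~2 holds because $U$ and $V$ only grow.

For Property~3, condition on the state at the start of an iteration. Let $x$ be
an additional independent uniform element of $A$. The expected fraction of $A$
that survives the filter equals the probability that $x$ survives it. Insert $x$
into the sequence of $kh$ new draws at a uniformly random position. The extended
sequence consists of $kh+1$ independent uniform elements, and it is independent
of the chosen position.

Compute the records of the extended sequence over the old set $U$. Call a
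position a \emph{leader} if at most $k-1$ other positions have a record at least
as large as its own. Considering the leader with the smallest record shows that
there are at most $k$ leaders. Now let $U$ and $V$ denote the values after the
actual iteration, and suppose that $x$ survives. Its record in the extended
sequence is at least $\Delta(x,U)>V/k$. Fewer than $k$ of the actual records
exceed $V/k$, and the insertion can only lower them. Hence the position of $x$
is a leader. This has probability at most $k/(kh+1)\le1/h$.

Thus each iteration divides $\E[|A|]$ by at least $h$, which proves Property~3.
The same bound shows that the filters make $O(n)$ queries in expectation. The
records take $O(khI)$ queries, and each iteration takes two rounds.
\end{proof}

\subsection{Analysis of \Estimate Algorithm}

Suppose that the test on Line~\ref{line:fail1} is passed. Since $|A|\le k$, the
value $V$ on Line~\ref{line:V} is at most $\OPT$. By Lemma~\ref{lem:sieve},
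\begin{equation}\label{eq:coarse}
  \OPT\le f(A)+f(U)+\sum_{o\in O\setminus A}\Delta(o,U)\le(hI+2)V.
\end{equation}
In particular, the algorithm is correct if it returns $0$. From now on assume
$V>0$.

\begin{lemma}\label{lem:probe}
The probes have the following properties:
\begin{enumerate}
\item At all times, $Z\le4\,\OPT$ and $|B|\le kK$.
\item Conditioned on any history, the expected sum of $p(P)$ over all later
probes is at most $K$.
\item If $|F|\le k$ and $F$ contains no survivor of some probe, then
$f(F)\le3Z$ at all later times.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:records}, a probe that adds $a\le k$ elements multiplies $Z$ by at
least $1+a/k\ge2^{a/k}$. If $|B|<k$, then $Z\le2\,\OPT$. Otherwise, consider the
shortest suffix of the probes so far that adds at least $k$ elements. This suffix
at least doubles $Z$. It adds fewer than $2k$ elements, so it increases $Z$ by at
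most $2\,\OPT$. Hence $Z\le4\,\OPT$. Together with~\eqref{eq:coarse}, this gives
$2^{|B|/k}\le Z/V\le4(hI+2)$, which proves Property~1.

Given the earlier draws of a probe, the next draw is added with probability
$p(P')$, where $P'$ is the set of elements whose record in that position would
exceed $Z/k$. Submodularity gives $P\subseteq P'$. The expected number of
elements added by the probe is therefore at least $k\,\E[p(P)]$, and Property~2
follows from $|B|\le kK$.

For Property~3, let $Z_0$ be the value of $Z$ before the probe, and let $B_1$ be
the set $B$ after it. Then $f(F)\le f(U')+Z_0$ by submodularity, and
$f(U')\le f(B_1)+Z_0$ by~\eqref{eq:records}. Both $Z_0$ and $f(B_1)$ are at most
every later value of $Z$.
\end{proof}

\begin{lemma}\label{lem:attempt}
\Estimate uses $O(\Lambda/\log(\Lambda))$ rounds and $O(n)$ expected queries,
and it fails with probability at most $3/h$. Whenever it returns $\Gamma$, we
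have $\OPT\le\Gamma\le73\,\OPT$.
\end{lemma}

\begin{proof}
Suppose that the algorithm returns $\Gamma$. Since $|H|\le k$ and $Z\le4\,\OPT$,
we have $\Gamma\le73\,\OPT$. For the other direction, each of the four iterations
on Line~\ref{line:four} removes from $A$ a part of $O$ whose value is at most
$3Z$, by Lemma~\ref{lem:probe}. Let $O'=(O\cap A)\setminus H$ for the final set
$A$. Each element of $O'$ lies outside $P$ in at least half of the last $J$
probes. Apply~\eqref{eq:records} to the records of $O'$ over the empty base. It
shows that the average of $f(O'\setminus P)$ over these probes is at least
$f(O')/2$. Each term of this average is at most $3Z$, so $f(O')\le6Z$. By
subadditivity, $\OPT\le12Z+6Z+f(H)=\Gamma$.

Next we bound the three failure probabilities by Markov's inequality. Since
$h^{I-1}\ge n/k$, Line~\ref{line:fail1} fails with probability at most $1/h$. By
Property~2 of Lemma~\ref{lem:probe}, each iteration on Line~\ref{line:four} keeps
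an expected fraction of at most $K/(hK)=1/h$ of $A$. Hence $\E[|A|]\le n/h^4$ on
Line~\ref{line:fail2}, which fails with probability at most $1/h$. Each of the
last $J$ probes multiplies $w(A)$ by at most $1+hp(P)$. With probability at least
$1-1/h$, the sum of $p(P)$ over these probes is at most $hK$. In that case
\[
  w(A)\le n\,e^{h^2K}\le k\,h^{I+h^2K}=k\,h^{J/2},
\]
so $|H|\le k$ and Line~\ref{line:fail3} does not fail.

Finally, we have $h=\Theta(\Lambda^{1/3})$, $I=O(\Lambda/\log(\Lambda))$, and
$K=O(\log(\Lambda))$. The number of rounds is
$O(I+hK+J)=O(\Lambda/\log(\Lambda))$. The expected number of queries is
\[
  O\big(n+khI+khK+J(k+n/h^3)\big)=O(n+k\Lambda^2)=O(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
We run \Estimate in batches. Batch $i$ consists of $a_i$ independent parallel
runs, where $a_1=1$ and $a_{i+1}=\min\{(h/4)^{a_i},\lceil\log_2(n)\rceil\}$. We
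stop as soon as a batch contains a successful run, or after the first batch of
size $\lceil\log_2(n)\rceil$. Since $\Lambda\ge2$, we have $h\ge16$. Thus the
batch sizes strictly increase, and the failure probability is at most
$(3/16)^{\log_2(n)}\le1/n^2$.

Batch $i+1$ is started with probability at most $(3/h)^{a_i}$, independently of
its own cost. The expected number of runs is therefore at most
$1+\sum_i(3/4)^{a_i}\le4$, and the expected number of queries is $O(n)$.

There are always $O(\log^*(n))$ batches. If $\Lambda\le\sqrt{\log(n)}$, they take
$O(\sqrt{\log(n)}\log^*(n))$ rounds in total. Otherwise $h/4\ge\log^{1/6}(n)$,
so there are only $O(1)$ batches, and each takes $O(\Lambda/\log(\Lambda))$
rounds. In both cases the adaptivity is $O(\log(n)/\log\log(n))$.
\end{proof}

\end{document}
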